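# Characterization of 1-Greedy Bases with 1-Greedy Dual

Claude

*Autonomous unpublished manuscript*

**Abstract**

Albiac and Wojtaszczyk showed that a basis is 1-greedy exactly when it has suppression constant 1 and Property A. We develop the duality theory of this result in infinite-dimensional real Banach spaces. The dual of a 1-greedy basis is always 9/8-greedy, and the constant 9/8 is best possible. If the dual basis spans a 1-norming subspace, as it does for monotone or shrinking bases, then Property A for the basis and for its dual forces both to be 1-greedy, with no assumption of unconditionality. We also characterize these bases by a levelling inequality and by soft thresholding, and we show that every unconditional bidemocratic basis becomes one of them after renorming.

## 1 Introduction

Throughout, $X$ is an infinite-dimensional real Banach space and $(e_n)_{n=1}^\infty$ is a semi-normalized Schauder basis of $X$. The biorthogonal functionals $(e_n^*)$ form a basis of their closed span $[e_n^*]\subset X^*$, called the *dual basis*. For $x\in X$, let $\sigma_m(x)$ be the distance from $x$ to the set of linear combinations of $m$ basis vectors. Let $\mathcal G_m(x)$ be the sum of $m$ terms of the expansion of $x$ whose coefficients are largest in modulus.

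**Definition** (Konyagin and Temlyakov [10]). The basis is *$C$-greedy* if $\|x-\mathcal G_m(x)\|\le C\sigma_m(x)$ for all $x$ and $m$.

To describe the case $C=1$, write $x_i=e_i^*(x)$, $\|x\|_\infty=\sup_i|x_i|$, $P_Ax=\sum_{i\in A}x_ie_i$ and $\mathbf 1_{\varepsilon A}=\sum_{i\in A}\varepsilon_ie_i$, where $A$ is finite and $\varepsilon_i=\pm1$. The *suppression constant* is $K_s=\sup_A\|P_A\|$. The basis has *Property A* if

$$\|y+t\mathbf 1_{\varepsilon D}\|=\|y+t\mathbf 1_{\theta E}\| \tag{1}$$

for all signs $\varepsilon,\theta$, whenever $y$ is finitely supported, $t\ge\|y\|_\infty$, and $D,E$ are finite sets of equal cardinality that miss $\operatorname{supp}y$.

**Theorem 1.1** (Albiac and Wojtaszczyk [5]). *A basis is 1-greedy if and only if it has Property A and $K_s=1$.*

The condition $K_s=1$ cannot be omitted. Property A alone characterizes the 1-almost greedy bases [1]. It does not imply $K_s=1$ [4], nor even unconditionality [2]. Other reformulations of Theorem 1.1 appear in [6].

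The isomorphic duality theory is due to Dilworth, Kalton, Kutzarova and Temlyakov [7]. Put $\varphi(n)=\sup\{\|\mathbf 1_{\varepsilon A}\|:|A|\le n\}$, the supremum also running over the signs, and let $\varphi^*$ be the same function for the dual basis. The basis is *bidemocratic* if $\Delta_b=\sup_n\varphi(n)\varphi^*(n)/n$ is finite. The dual of a greedy basis need not be greedy, and by [7] it is greedy precisely when the basis is bidemocratic. Our aim is the corresponding isometric theory.

In Section 3 we prove that the dual of every 1-greedy basis is 9/8-greedy, and that $\Delta_b\le 9/8$. Both bounds are sharp.

In Section 4 we characterize the bases that are 1-greedy together with their duals. In particular, when $[e_n^*]$ is 1-norming, Property A for the two bases implies $K_s=1$. We also show that the dual of a 1-greedy basis of a smooth space is 1-greedy.

Section 5 concerns renormings of unconditional bidemocratic bases. Such a basis can be made to satisfy $\Delta_b=1$ [9], and can be made $(1+\varepsilon)$-greedy [8]. Albiac, Ansorena, Berasategui and Berná [3] made it 1-greedy under regularity assumptions on $\varphi$. With a modification of their norm we make the basis and its dual 1-greedy at the same time, without those assumptions.

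Section 6 shows that the constant 9/8 is attained and that the norming hypothesis is needed.

We write $\|x\|_1=\sum_i|x_i|$, and $\mathbf 1_A$ when all signs are $+1$. For $f\in X^*$ we put $f_i=f(e_i)$ and $\|f\|_\infty=\sup_i|f_i|$, and we let $\mathbf 1^*_{\varepsilon A}=\sum_{i\in A}\varepsilon_ie_i^*$. A functional $f$ *norms* $x$ if $\|f\|=1$ and $f(x)=\|x\|$. A subspace $Y\subset X^*$ is *1-norming* if $\|x\|=\sup\{f(x):f\in Y,\ \|f\|\le1\}$ for all $x$. For $x\neq0$ we set $M(x)=\{i:|x_i|=\|x\|_\infty\}$. Finally, for $t>0$,

$$T_tx=\sum_i\operatorname{sgn}(x_i)\min\{|x_i|,t\}\,e_i,\qquad S_tx=x-T_tx$$

are the *truncation* and the *soft thresholding* of $x$ at level $t$.

## 2 Preliminary Results

We refer to an application of (1) as *moving* largest coefficients from $D$ to $E$. In [5] the sets $D$ and $E$ are disjoint and $y$ may have infinite support. That definition is equivalent to ours, as one sees by passing through a third set and by approximation. It is enough to check (1) for singletons.

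If $K_s=1$, then decreasing the moduli of coefficients without changing their signs does not increase the norm [5, Proposition 2.1]. We also use the following quantitative form of Theorem 1.1.

**Theorem 2.1** ([8, Theorem 2]). *A basis with $K_s=1$ is $C$-greedy if and only if $\|y+\mathbf 1_{\varepsilon E}\|\le C\|y+\mathbf 1_{\theta D}\|$ for all signs, whenever $y$ is finitely supported, $\|y\|_\infty\le1$, $|D|=|E|<\infty$, and $D$, $E$, $\operatorname{supp}y$ are pairwise disjoint.*

Part (a) of the next lemma is known from [1]. For (c), compare [9].

**Lemma 2.2.** *Suppose that $(e_n)$ has Property A, and let $x\ne0$ be finitely supported.*

*(a) If $i\in M(x)$, then $\|x-x_ie_i\|\le\|x\|$.*

*(b) If $f$ norms $x$, $i\in M(x)$ and $k\notin\operatorname{supp}x$, then $|f_k|\le\operatorname{sgn}(x_i)f_i$.*

*(c) Either $\varphi(n)/n\to0$ or $\varphi^*$ is bounded.*

PROOF: (a) The vector $x-x_ie_i$ is the midpoint of $x$ and $x-2x_ie_i$, which have the same norm.

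(b) Evaluate $f$ at the vectors $x-x_ie_i\pm x_ie_k$, both of which have norm $\|x\|$.

(c) By (1) and (a), $\|\mathbf 1_{\varepsilon A}\|=\varphi(|A|)$. If $\varphi(n)/n\not\to0$, there is $c>0$ such that $\varphi(n)-\varphi(n-1)\ge c$ for infinitely many $n$. Given a finitely supported $v$, choose $A\supset\operatorname{supp}v$ whose cardinality is such an $n$, and signs with $\varepsilon_iv_i=|v_i|$. If $f$ norms $\mathbf 1_{\varepsilon A}$, then

$$\varepsilon_if_i=\varphi(n)-f(\mathbf 1_{\varepsilon A}-\varepsilon_ie_i)\ge c\qquad(i\in A).$$

Hence $\|v\|\ge c\|v\|_1$, and so $\varphi^*\le1/c$. $\square$

Norming functionals need not belong to $[e_n^*]$, so we have to move coefficients in all of $X^*$.

**Lemma 2.3.** *Suppose that $(e_n^*)$ has Property A and $[e_n^*]$ is 1-norming. Let $g\in X^*$ and $s\ge\|g\|_\infty$. If $D,E$ are disjoint finite sets of equal cardinality on which the coefficients of $g$ vanish, then $\|g+s\mathbf 1^*_{\varepsilon D}\|=\|g+s\mathbf 1^*_{\theta E}\|$ for all signs.*

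PROOF: Moving one coefficient at a time, we may assume $D=\{j\}$ and $E=\{k\}$. By continuity we may assume $s>\|g\|_\infty$. Put $f=g+\varepsilon se_j^*$.

By the bipolar theorem and the separability of $X$, there are finitely supported functionals $f^{(n)}$ with $\|f^{(n)}\|\le\|f\|$ that converge weak\* to $f$. After a perturbation tending to zero in norm, we have $f^{(n)}_j=\varepsilon s$ and $f^{(n)}_k=0$. Delete from $f^{(n)}$ all coefficients of modulus greater than $s$. By Lemma 2.2(a) this does not increase the norm, and each fixed coordinate is affected for only finitely many $n$.

Now move the $j$-th coefficient to position $k$, with sign $\theta$. The resulting functionals are bounded and converge coordinatewise, hence weak\*, to $g+\theta se_k^*$. Thus $\|g+\theta se_k^*\|\le\|f\|$. The reverse inequality follows by symmetry. $\square$

Let $x\ne0$ be finitely supported, let $E$ be finite and nonempty, and put $y=x-P_Ex$. We denote by $t(x,E)$ the unique $t>0$ such that

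$$t|E|=\sum_{i\in E}|x_i|+\sum_i(|y_i|-t)_+. \tag{2}$$

**Lemma 2.4.** *Let $(e_n)$ be 1-greedy and $C\ge1$. Suppose that for all $x,E,y$ as above, with $t=t(x,E)$,*

$$\Big\|T_{t/C}\,y+\frac tC\mathbf 1_E\Big\|\le\|x\|. \tag{3}$$

*Then $(e_n^*)$ is $C$-greedy and $\Delta_b\le C$.*

PROOF: The dual basis has suppression constant 1, so we may use Theorem 2.1. Let $g$ be a finitely supported functional with $\|g\|_\infty\le1$. Let $D,E$ be nonempty finite sets of equal cardinality, with $D$, $E$, $\operatorname{supp}g$ pairwise disjoint.

Since $K_s=1$, the functional $f=g+\mathbf 1^*_{\varepsilon E}$ attains its norm at a unit vector $x$ with $\operatorname{supp}x\subset\operatorname{supp}f$ and $f_ix_i\ge0$ for all $i$. By (3) and (1), the vector $x'=T_{t/C}y+(t/C)\mathbf 1_{\theta D}$ has norm at most 1. Evaluating at $x'$ and using (2), we get

$$
\begin{aligned}
C\|g+\mathbf 1^*_{\theta D}\|&\ge\sum_i|g_i|\min\{C|y_i|,t\}+t|E|\\
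&\ge g(y)-\sum_i(|y_i|-t)_++t|E|\\
&=g(y)+\sum_{i\in E}|x_i|=\|f\|.
\end{aligned}
$$

So $(e_n^*)$ is $C$-greedy.

For arbitrary $x$ and $E$ with $|E|=n$, (3) and $K_s=1$ give $t\varphi(n)\le C\|x\|$. Hence $\sum_{i\in E}|x_i|\le tn\le Cn\|x\|/\varphi(n)$, which yields $\varphi^*(n)\le Cn/\varphi(n)$. $\square$

## 3 Property A and the Dual Basis

A largest coefficient can be moved to an empty position at no cost. To move it to an occupied position we must first erase the coefficient that is there. The next lemma accounts for this loss.

**Lemma 3.1.** *Let $(e_n)$ be 1-greedy and let $x$ be finitely supported. Let $J$ be a finite set such that $|x_j|<1$ for $j\in J$ and*

$$\sum_i\Big(|x_i|-\frac98\Big)_+\ge\sum_{j\in J}\Big(\frac98-|x_j|\Big). \tag{4}$$

*Then $\|T_1(x-P_Jx)+\mathbf 1_J\|\le\|x\|$.*

PROOF: The case $J=\emptyset$ is clear, so let $J\neq\emptyset$. Changing the signs of basis vectors preserves 1-greediness, and by (1) the signs on $J$ in the conclusion are irrelevant. We may therefore assume that all $x_i\ge0$.

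Let $t_1\ge\dots\ge t_m$ be the coefficients of $x$ that exceed $9/8$, and let $n_1,\dots,n_m$ be their positions. For $1\le k\le m$ and $j\in J$ put

$$u_k=t_k-1,\qquad b_j=1-x_j,\qquad p_{kj}=\frac{b_j}{u_k+b_j},\qquad \gamma_k=1-\frac1{8u_k}.$$

Then $\gamma_1\ge\dots\ge\gamma_m>0$, and (4) reads

$$\sum_{k=1}^m\gamma_ku_k\ge\sum_{j\in J}\Big(b_j+\frac18\Big). \tag{5}$$

We claim that

$$t_kp_{kj}\le1\qquad\text{and}\qquad\gamma_kt_kp_{kj}\le b_j+\frac18. \tag{6}$$

The first inequality holds because $b_j\le1$. The second follows from the arithmetic-geometric mean inequality, since for $u,b>0$,

$$\Big(b+\frac18\Big)\frac{u+b}{b}-\Big(1-\frac1{8u}\Big)(1+u)=b+\frac u{8b}+\frac1{8u}-\frac34\ge0.$$

*Step 1: a partition of $J$.* We form disjoint sets $J_1,\dots,J_m\subset J$ and write $s_k=\sum_{j\in J_k}t_kp_{kj}$. Put elements of $J$ into $J_1$, one at a time, until $s_1\ge u_1$. Then fill $J_2$ until $s_2\ge u_2$, and so on. If $J$ runs out, leave the remaining sets empty. By (6), $s_k\le u_k+1=t_k$ for every $k$.

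No element of $J$ is left over. Otherwise $s_k\ge u_k$ for all $k$, and (6) would give

$$\sum_k\gamma_ku_k\le\sum_k\gamma_ks_k<\sum_{j\in J}\Big(b_j+\frac18\Big),$$

contrary to (5).

Let $q$ be the last index with $J_q\ne\emptyset$. Then $u_k-s_k\le0$ for $k<q$, and $u_k-s_k>0$ for $k>q$. Since $(\gamma_k)$ is non-increasing, (5) and (6) give

$$\gamma_q\sum_{k=1}^m(u_k-s_k)\ge\sum_{k=1}^m\gamma_k(u_k-s_k)\ge0.$$

Put $r_k=t_k-s_k\ge0$, $\rho_k=(r_1+\dots+r_k)/k$ and $\rho_0=0$. We have shown that $\rho_m\ge1$ and that $\rho_k\le1$ for $k<q$. Let $\ell$ be the least index with $\ell\ge q$ and $\rho_\ell\ge1$. Then $\rho_k\le1$ for all $k<\ell$.

*Step 2: moving and averaging.* Obtain $x^{(k)}$ from $x$ by replacing the coefficients at $n_1,\dots,n_k$ with 0 and those in $J_1\cup\dots\cup J_k$ with 1. We show by induction on $k=0,\dots,\ell$ that

$$\|x^{(k)}+\rho_k\mathbf 1_F\|\le\|x\|\quad\text{for every $k$-element set $F$ disjoint from }J\cup\operatorname{supp}x. \tag{7}$$

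This is trivial for $k=0$. Let $1\le k\le\ell$, take such a set $F$, and fix $i\in F$. By the induction hypothesis, the vector $x^{(k-1)}+\rho_{k-1}\mathbf 1_{F\setminus\{i\}}$ has norm at most $\|x\|$. Since $\rho_{k-1}\le1$, it has a largest coefficient $t_k$ at position $n_k$. Write it as $v+t_ke_{n_k}$.

Moving this coefficient to $i$ gives $\|v+t_ke_i\|\le\|x\|$. For $j\in J_k$, erasing the $j$-th coefficient and then moving $t_k$ to $j$ gives $\|v+(u_k+b_j)e_j\|\le\|x\|$. The numbers $r_k/t_k$ and $p_{kj}$ $(j\in J_k)$ are non-negative and add up to 1. The corresponding convex combination of these vectors is

$$v+r_ke_i+\sum_{j\in J_k}b_je_j=x^{(k)}+\rho_{k-1}\mathbf 1_{F\setminus\{i\}}+r_ke_i.$$

Averaging over $i\in F$ proves (7).

Finally, take $k=\ell$ in (7), apply $T_1$, and move the coefficients on $F$ to $\{n_1,\dots,n_\ell\}$. Since $\ell\ge q$ and $\rho_\ell\ge1$, the result is $T_1(x-P_Jx)+\mathbf 1_J$. $\square$

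**Theorem 3.2.** *If $(e_n)$ is 1-greedy, then $(e_n^*)$ is $\frac98$-greedy and $\varphi(n)\varphi^*(n)\le\frac98n$ for all $n$. Neither constant can be lowered.*

PROOF: We verify (3) with $C=9/8$. Let $t=t(x,E)$, $c=8t/9$ and $J=\{j\in E:|x_j|<c\}$. By (2),

$$\sum_i(|x_i|-t)_+=\sum_{i\in E}(t-|x_i|)_+\ge\sum_{j\in J}(t-|x_j|).$$

So Lemma 3.1 applies to $x/c$. It gives $\|T_cy+c\mathbf 1_{\varepsilon E}\|\le\|x\|$ for some signs $\varepsilon$, and (3) follows from (1). Now apply Lemma 2.4. Sharpness is shown in §6.1. $\square$

## 4 Property L

**Definition.** A basis has *Property L* (for levelling) if

$$\|y+t\mathbf 1_{\varepsilon D}\|\le\|y+z\| \tag{8}$$

for all signs $\varepsilon$, whenever $y$ is finitely supported, $D$ and $E$ are sets of the same finite cardinality $d\ge1$ that miss $\operatorname{supp}y$, $\operatorname{supp}z\subset E$, and

$$t=\frac{\|z\|_1}{d}\ge\|y\|_\infty.$$

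We write $(L_d)$ for this condition with $d$ fixed.

Property A is the case in which $|z_i|$ is constant on $E$. Conversely, in the presence of Property A it suffices to check (8) when $D=E$ and $\varepsilon_iz_i\ge0$ for all $i\in E$.

**Theorem 4.1.** *For a semi-normalized basis $(e_n)$ of an infinite-dimensional real Banach space $X$, the following are equivalent.*

*(i) Both $(e_n)$ and $(e_n^*)$ are 1-greedy.*

*(ii) Both $(e_n)$ and $(e_n^*)$ have Property A, and $[e_n^*]$ is 1-norming.*

*(iii) $(e_n)$ has Property L and $K_s=1$.*

*(iv) $(e_n)$ is 1-greedy and, for all $x\in X$ and $t>0$,*

$$\|x-S_tx\|=\min\{\|x-v\|:\|v\|_1\le\|S_tx\|_1\}.$$

Thus a monotone or shrinking basis is 1-greedy as soon as it and its dual have Property A. Condition (iv) says that hard and soft thresholding both give best approximations, the first from the $m$-term sums and the second from the $\ell_1$-balls.

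The proof requires three lemmas. For a finitely supported $x\ne0$ and $f\in X^*$, put

$$w(x,f)=\frac1{|M(x)|}\sum_{i\in M(x)}\operatorname{sgn}(x_i)f_i.$$

**Lemma 4.2.** *Assume Property A and $(L_d)$. Let $x=y+t\mathbf 1_{\varepsilon D}$ be finitely supported, where $D=M(x)$, $|D|=d$, $t=\|x\|_\infty$ and $y=x-P_Dx$. Let $f$ norm $x$, and put $w=w(x,f)$. For every $d$-element set $F$ disjoint from $\operatorname{supp}y$ and all signs $\theta$, there is a functional $h$ that norms $y+t\mathbf 1_{\theta F}$ and satisfies*

$$h_i=f_i\ \text{ on }\operatorname{supp}y,\qquad h_i=\theta_iw\ \text{ on }F,\qquad |h_i|\le w\ \text{ elsewhere}.$$

PROOF: Define $h$ on $V=[e_i:i\in F\cup\operatorname{supp}y]$ by the first two formulas, and put $x'=y+t\mathbf 1_{\theta F}$. A vector $v\in V$ close to $x'$ has the form $y'+z$, where $\operatorname{supp}y'\subset\operatorname{supp}y$, the vector $z$ is supported on $F$ with signs $\theta$, and $t'=\|z\|_1/d>\|y'\|_\infty$. By $(L_d)$,

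$$\|v\|\ge\|y'+t'\mathbf 1_{\varepsilon D}\|\ge f(y')+t'dw=h(v).$$

Equality holds at $v=x'$. So the convex function $\|v\|-h(v)$ has a local, hence global, minimum equal to 0 at $x'$. Extend $h$ to $X$ by the Hahn–Banach theorem. The bound on the remaining coefficients is Lemma 2.2(b). $\square$

**Lemma 4.3.** *Assume condition (ii) of Theorem 4.1, and assume that $K_s=1$ or $\varphi(n)/n\to0$. Then for every $d\ge1$ we have $(L_d)$, and also*

*$(N_d)$: if $x\neq0$ is finitely supported, $|M(x)|=d$ and $f$ norms $x$, then $|f_j|\le w(x,f)$ for all $j\notin M(x)$.*

PROOF: We argue by induction. Suppose that $(N_k)$ holds for all $k<d$.

*Proof of $(L_d)$.* We may take $D=E$ and $z=\sum_{i\in E}\varepsilon_ia_ie_i$, where the $a_i\ge0$ have mean $t$. There is nothing to prove if the $a_i$ are all equal, so let $a=\max_i a_i>t$. Put

$$v=\frac{\sum_{i\in E}(t-a_i)_+\varepsilon_ie_i}{\sum_{i\in E}(t-a_i)_+},\qquad x(\tau)=y+T_\tau z+\|S_\tau z\|_1\,v\quad(t\le\tau\le a).$$

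Since $\sum_E(a_i-t)_+=\sum_E(t-a_i)_+$, we have $x(t)=y+t\mathbf 1_{\varepsilon E}$. Also $x(a)=y+z$.

Let $t<\tau\le a$. The set $M=M(x(\tau))=\{i\in E:a_i\ge\tau\}$ has fewer than $d$ elements and misses $\operatorname{supp}v$. For small $\delta>0$,

$$x(\tau-\delta)=x(\tau)+\delta\big(|M|v-\mathbf 1_{\varepsilon M}\big).$$

The one-sided derivative of the norm at $x(\tau)$ in the direction $|M|v-\mathbf 1_{\varepsilon M}$ is the maximum of $f(|M|v-\mathbf 1_{\varepsilon M})$ over the functionals $f$ that norm $x(\tau)$. As $\|v\|_1=1$, this maximum is at most 0 by $(N_{|M|})$. Hence the Lipschitz function $\tau\mapsto\|x(\tau)\|$ has a non-negative left derivative on $(t,a]$. Therefore $\|x(t)\|\le\|x(a)\|$.

*Proof of $(N_d)$.* Let $x,y,t,f,w$ be as in Lemma 4.2, with $\|x\|=1$. By Lemma 2.2(b), $|f_j|\le w$ for $j\notin\operatorname{supp}x$. Suppose, for a contradiction, that

$$s=\max\{|f_i|:i\in\operatorname{supp}y\}>w.$$

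Let $E=\{i\in\operatorname{supp}y:|f_i|=s\}$, $r=|E|$ and $\mu=(dw+rs)/(d+r)$. Then $w<\mu<s$. Fix $\lambda\in(0,1)$ so small that $\delta=\lambda(s-\mu)$ satisfies $s-\delta\ge|f_i|$ for all $i\in\operatorname{supp}y\setminus E$.

For each $d$-element set $F$ disjoint from $\operatorname{supp}y$, let $h^F$ be given by Lemma 4.2 with all signs $+1$. Let $\eta>0$. We claim that there is a set $G$ of $d+r$ elements, disjoint from $\operatorname{supp}y$, such that

$$|h^F_k|\le\eta\quad\text{whenever }F\subset G,\ |F|=d,\ k\in G\setminus F. \tag{9}$$

If $K_s=1$, we can take each $h^F$ supported in $F\cup\operatorname{supp}y$, and then any $G$ works. Suppose instead that $\varphi(n)/n\to0$. A norm-one functional with $n$ coefficients of modulus greater than $\eta$ forces $n\eta\le\varphi(n)$. So the number of such coefficients is at most some $R=R(\eta)$. Choose $G$ uniformly at random among the $(d+r)$-element subsets of a set of $N$ integers outside $\operatorname{supp}y$. The probability that (9) fails is at most $r\binom{d+r}{d}R/(N-d)$, which is less than 1 for large $N$. This proves the claim.

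For $F\subset G$ with $|F|=d$, modify $h^F$ as follows. First erase its coefficients on $G\setminus F$. Then move its largest coefficients from $E$ to $G\setminus F$, with signs $+1$. By (9) and Lemma 2.3, the resulting functional $g^F$ satisfies

$$\|g^F\|\le1+c\eta,\qquad\text{where }c=r\sup_n\|e_n^*\|.$$

On $G$, its coefficients are $w$ on $F$ and $s$ on $G\setminus F$. So the average $\bar g$ of all the $g^F$ has all its coefficients on $G$ equal to $\mu$.

Fix one such $F$ and put $g=(1-\lambda)g^F+\lambda\bar g$. Then

$$
g_i=\begin{cases}s-\delta,&i\in G\setminus F,\\ w+r\delta/d,&i\in F,\\ 0,&i\in E,\\ f_i,&i\in\operatorname{supp}y\setminus E,\end{cases}
$$

and $|g_i|\le w$ elsewhere. Since $w+r\delta/d\le\mu\le s-\delta$, the coefficients on $G\setminus F$ are still largest. By Lemma 2.3 we may move them back to $E$, with the signs of the $f_i$, without changing the norm. Evaluating the new functional at the unit vector $y+t\mathbf 1_F$ gives

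$$1+c\eta\ge f(y)-\delta\sum_{i\in E}|y_i|+t(dw+r\delta)\ge1+r\delta\,(t-\|y\|_\infty).$$

Here $t>\|y\|_\infty$, and $c$, $r$, $\delta$ do not depend on $\eta$. Letting $\eta\to0$ gives a contradiction. $\square$

**Lemma 4.4.** *If condition (ii) of Theorem 4.1 holds and $\varphi(n)/n\to0$, then $K_s=1$.*

PROOF: Let $x=y+ae_i$ be finitely supported, with $i\notin\operatorname{supp}y$ and $|a|>\|y\|_\infty$. Let $j\notin\operatorname{supp}x$ and $|b|\le|a|$.

Choose $f$ that norms $y+ae_j$. By $(N_1)$ we have $|f_j|=\|f\|_\infty$, and $f_k\to0$ because $\varphi(n)/n\to0$. For large $k$ put

$$g^{(k)}=f-f_je_j^*+(f_j-f_k)e_k^*.$$

By Lemma 2.3, $\|g^{(k)}\|=\|f-f_ke_k^*\|\to1$. Using Property A twice, we obtain

$$\|x\|=f(y+ae_j)=g^{(k)}(y+be_j+ae_k)\le\|g^{(k)}\|\,\|x+be_j\|.$$

Hence $\|x\|\le\|x+be_j\|$. By convexity this holds for every real $b$. By continuity it holds for every finitely supported $x$ with $x_j=0$. So erasing a coefficient never increases the norm. $\square$

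PROOF OF THEOREM 4.1: (i)⇒(ii). This follows from Theorem 1.1, because $K_s=1$ makes $[e_n^*]$ 1-norming.

(ii)⇒(iii). Put $Y=[e_n^*]$. Since $Y$ is 1-norming, the dual basis of $(e_n^*)$ in $Y^*$ is isometrically equivalent to $(e_n)$. Its span is clearly 1-norming for $Y$. So the basis $(e_n^*)$ of $Y$ also satisfies (ii).

By Lemma 2.2(c), Lemma 4.4 applies to at least one of the two bases. If it applies to $(e_n^*)$, then for finite $A$,

$$\|P_Ax\|=\sup\{(P_A^*f)(x):f\in Y,\ \|f\|\le1\}\le\|x\|.$$

Thus $K_s=1$ in either case. Lemma 4.3 now gives Property L.

(iii)⇒(i). By Theorem 1.1, $(e_n)$ is 1-greedy. Let $x,E,y,t$ be as in (2), and let $F=E\cup\{i:|y_i|>t\}$. By (2) the mean of $|x_i|$ over $F$ is $t$, and $|x_i|\le t$ outside $F$. Property L therefore gives

$$\|T_ty+t\mathbf 1_{\theta E}\|\le\|x\|\quad\text{for all signs }\theta. \tag{10}$$

Now apply Lemma 2.4 with $C=1$.

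(i)⇒(iv). All sufficiently long partial sums of $x$ have the same soft thresholding as $x$, so we may assume that $x$ is finitely supported. We may also assume $S_tx\ne0$. Then $D=M(T_tx)=\{i:|x_i|\ge t\}$.

By Lemmas 4.2 and 4.3, some $h$ norms $T_tx$ and satisfies $\operatorname{sgn}(x_i)h_i=\|h\|_\infty$ for all $i\in D$. If $\|v\|_1\le\|S_tx\|_1$, then

$$\|x-v\|\ge h(T_tx)+h(S_tx)-h(v)\ge\|T_tx\|+\|h\|_\infty\big(\|S_tx\|_1-\|v\|_1\big)\ge\|T_tx\|.$$

(iv)⇒(iii). By Theorem 1.1 we have $K_s=1$ and Property A. It remains to check (8) for $t>0$, $D=E$ and $\varepsilon_iz_i\ge0$. Take $R>\|z\|_\infty$, and put $x=y+R\mathbf 1_{\varepsilon E}$ and $v=R\mathbf 1_{\varepsilon E}-z$. Then $\|v\|_1=(R-t)d=\|S_tx\|_1$. Hence

$$\|y+t\mathbf 1_{\varepsilon E}\|=\|x-S_tx\|\le\|x-v\|=\|y+z\|.\qquad\square$$

For smooth norms the two properties coincide.

**Proposition 4.5.** *Suppose that the norm of $X$ is Gâteaux differentiable away from 0. Then Property A implies Property L. Consequently, the dual of every 1-greedy basis of $X$ is 1-greedy.*

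PROOF: Fix a finitely supported $y$, an integer $d\geq1$, and $t>0$ with $t\ge\|y\|_\infty$. Let $x=y+t\mathbf 1_{\varepsilon E}$, where $|E|=d$ and $E$ misses $\operatorname{supp}y$, and let $f$ norm $x$. For $i\in E$,

$$\varepsilon_if_i=\lim_{\delta\downarrow0}\frac{\|x\|-\|x-\delta\varepsilon_ie_i\|}{\delta},\qquad\sum_{k\in E}\varepsilon_kf_k=\lim_{\delta\downarrow0}\frac{\|x+\delta\mathbf 1_{\varepsilon E}\|-\|x\|}{\delta}.$$

By (1), the first limit is a number $\alpha(i,\varepsilon_i)$ that does not depend on the other elements of $E$ or on their signs. Again by (1), the second limit does not depend on $E$ or $\varepsilon$ at all. Exchanging one signed element of $E$ for another shows that $\alpha$ is constant.

Hence, if $z$ is supported in $E$ with $\varepsilon_iz_i\ge0$ and $\|z\|_1=td$, then $\|y+z\|\ge f(y+z)=f(x)=\|x\|$. The last assertion follows from Theorem 4.1. $\square$

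## 5 Renorming

The norm below is modelled on that of [3, Theorem 3.4], which in turn refines a construction in [8]. The difference is that the weights $\mu_n$ are taken from each functional separately. Property L is what gives the conclusion about the dual basis.

**Theorem 5.1.** *There is an equivalent norm on $X$ for which $(e_n)$ and $(e_n^*)$ are both 1-greedy if and only if $(e_n)$ is unconditional and bidemocratic.*

PROOF: Necessity follows from Theorems 1.1 and 3.2, since unconditionality and bidemocracy are unaffected by renorming.

For sufficiency, we may assume that $\|x\|$ depends only on the moduli $|x_i|$. Let $h$ be a finitely supported functional with $\|h\|\le1$ and all $h_i\ge0$. Enumerate $\mathbb N$ as $k_1,k_2,\dots$ so that $(h_{k_n})$ is non-increasing. Put

$$B_n=\{k_1,\dots,k_n\},\qquad\mu_n=\frac2n\sum_{i\in B_n}h_i,$$

with $B_0=\emptyset$ and $\mu_0=0$. For finite $A$ define

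$$Q_h(x,A)=\mu_{|A|}\sum_{i\in A}|x_i|+\sum_{i\notin A\cup B_{|A|}}h_i|x_i|,\qquad |||x|||=\sup_{h,A}Q_h(x,A).$$

Taking $A=\emptyset$ gives $|||x|||\ge\|x\|$. Since $\mu_n\le2\varphi(n)/n$, we also have $|||x|||\le(2\Delta_b+1)\|x\|$. So $|||\cdot|||$ is an equivalent norm, and its suppression constant is 1. By Theorem 4.1 it remains to prove Property L.

Let $j\in M(x)\setminus A$, $t=\|x\|_\infty$ and $n=|A|$. We claim that

$$Q_h(x,A\cup\{j\})\ge Q_h(x,A). \tag{11}$$

Put $\sigma=\sum_{i\in A}|x_i|\le nt$. Since $(\mu_n)_{n\ge1}$ is non-increasing, the first term of $Q_h$ increases by

$$\mu_{n+1}(\sigma+t)-\mu_n\sigma\ge t\big((n+1)\mu_{n+1}-n\mu_n\big). \tag{12}$$

The right-hand side equals $2th_{k_{n+1}}$. The second term loses at most the summands with indices $j$ and $k_{n+1}$. Every summand in it is at most $th_{k_{n+1}}$. This proves (11).

Now let $y,z,t,D,E$ be as in (8), with $t>0$, and put $x=y+t\mathbf 1_{\varepsilon D}$. By (11), only sets $A\supset D$ are needed to compute $|||x|||$. Choose a permutation $\pi$ of $\mathbb N$ that maps $D$ onto $E$ and fixes every point outside $D\cup E$. For $A\supset D$, the set $\pi(A)$ contains $E$, has the same cardinality as $A$, and has the same intersection with $\operatorname{supp}y$. Since $\|z\|_1=t|D|$,

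$$Q_h(x,A)=Q_h(y+z,\pi(A))\le|||y+z|||.\qquad\square$$

Theorem 5.1 applies to the normalized Haar system in $L_p[0,1]$ for $1<p<\infty$, which is unconditional and bidemocratic (see [7], [8]). It applies to every subsymmetric basis [11, Proposition 3.a.6]. By Theorem 3.2, it also applies to every 1-greedy basis.

## 6 Examples

### 6.1 1-Greedy does not imply 1-Greedy Dual

Equip $c_0$ with the equivalent norm

$$\|x\|=\sup\{2|x_i|+|x_j|:i\ne j,\ j\ne1\}.$$

The unit vector basis has $K_s=1$, and the norm does not depend on signs. Let $t\ge\|y\|_\infty$ and $k\notin\operatorname{supp}y$. If $y_1=0$, then $\|y+te_k\|=2t+\|y\|_\infty$. If $y_1\ne0$, then $k\ne1$, and the norm is invariant under permutations that fix 1. In both cases $\|y+te_k\|$ is independent of $k$. So the basis has Property A and is 1-greedy.

Since $\|e_1+2e_2\|=4$, we have $\|e_1^*+e_2^*\|\ge3/4$. Since $3(|x_2|+|x_3|)\le2\|x\|$ for all $x$, we have $\|e_2^*+e_3^*\|\le2/3$. By Theorem 2.1, the greedy constant of the dual basis is at least

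$$\frac{3/4}{2/3}=\frac98.$$

Moreover $\varphi(2)=3$, so $\varphi(2)\varphi^*(2)\ge\frac98\cdot2$. Both bounds in Theorem 3.2 are therefore attained.

### 6.2 Property A for a Basis and its Dual does not imply 1-Greedy

We show that the norming hypothesis in Theorem 4.1(ii) cannot be dropped. The idea of using the summing functional on $\ell_1$ comes from [4]. Let $\mu_0=0$ and $\mu_n=1+1/n$ for $n\geq1$, and define

$$\|x\|=\sup_{|A|<\infty}\Big(\mu_{|A|}\sum_{i\in A}|x_i|+\Big|\sum_{i\notin A}x_i\Big|\Big),\qquad x\in\ell_1.$$

Then $\|x\|_1\le\|x\|\le2\|x\|_1$.

Add an index $j\in M(x)\setminus A$ to $A$. By (12) the first term increases by at least $\|x\|_\infty$, while the second decreases by at most $\|x\|_\infty$. So the analogue of (11) holds, and the last paragraph of the proof of Theorem 5.1 shows that the unit vector basis has Property L. In particular it has Property A.

Next we check Property A for the dual basis. The norm is invariant under permutations, so it is enough to treat a change of sign in one largest coefficient. Let $g$ be a finitely supported functional with $\|g\|_\infty\le1$ and $g_j=0$, and let $\varepsilon,\theta\in\{-1,1\}$. For a finitely supported $x\ne0$, put $y=x-x_je_j$ and $t=t(x,\{j\})$. Inequality (10) uses only Property L, so $\|T_ty+\theta te_j\|\le\|x\|$. By (2),

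$$(g+\theta e_j^*)(T_ty+\theta te_j)\ge g(y)-\sum_i(|y_i|-t)_++t=g(y)+|x_j|\ge(g+\varepsilon e_j^*)(x).$$

Hence $\|g+e_j^*\|=\|g-e_j^*\|$, as required.

Finally, $\|6e_1+e_2\|\ge13$, as we see by taking $A=\{1\}$. For the vector $6e_1+e_2-e_3$, only sets $A$ containing 1 need be considered. The set $A=\{1\}$ gives 12, and every larger set gives at most $\frac32\cdot8=12$. Thus $K_s\ge13/12$, and the basis is not 1-greedy.

## References

[1] F. Albiac and J. L. Ansorena, *Characterization of 1-almost greedy bases*, Rev. Mat. Complut. **30** (2017), 13–24.

[2] F. Albiac, J. L. Ansorena, M. Berasategui and P. M. Berná, *Conditional bases with Property (A)*, arXiv:2409.04883.

[3] F. Albiac, J. L. Ansorena, M. Berasategui and P. M. Berná, *Isometric renormings for greedy bases in Banach spaces, with applications to the Haar system in $L_p[0,1]$, $1<p<\infty$*, arXiv:2603.21733.

[4] F. Albiac, J. L. Ansorena, Ó. Blasco, H. V. Chu and T. Oikhberg, *Counterexamples in isometric theory of symmetric and greedy bases*, J. Approx. Theory **297** (2024), 105970.

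[5] F. Albiac and P. Wojtaszczyk, *Characterization of 1-greedy bases*, J. Approx. Theory **138** (2006), 65–86.

[6] P. M. Berná and D. González, *Non-linear approximation by 1-greedy bases*, arXiv:2212.02577.

[7] S. J. Dilworth, N. J. Kalton, D. Kutzarova and V. N. Temlyakov, *The thresholding greedy algorithm, greedy bases, and duality*, Constr. Approx. **19** (2003), 575–597.

[8] S. J. Dilworth, D. Kutzarova, E. Odell, Th. Schlumprecht and A. Zsák, *Renorming spaces with greedy bases*, J. Approx. Theory **188** (2014), 39–56. Theorem numbers follow arXiv:1403.3777.

[9] S. J. Dilworth, E. Odell, Th. Schlumprecht and A. Zsák, *Renormings and symmetry properties of 1-greedy bases*, J. Approx. Theory **163** (2011), 1049–1075.

[10] S. V. Konyagin and V. N. Temlyakov, *A remark on greedy approximation in Banach spaces*, East J. Approx. **5** (1999), 365–379.

[11] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I*, Springer, Berlin, 1977.
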